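\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\kT}{\mathfrak{T}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Exact equilibria of stopping games]{Exact Nash equilibria of non-zero-sum stopping games in continuous time}
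\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $N$-player stopping game $u^i=\E[U^i(x_1,\dots,x_N)]$, where $x_j$ is the time at which player $j$ stops. A player may revise her stopping time whenever somebody else stops, and may react at that very instant. The payoffs are pathwise continuous on a compact time horizon and have an integrable envelope. We ask when the known $\eps$-Nash equilibria can be replaced by exact ones. For two players, a pure Nash equilibrium exists on every filtration satisfying the usual conditions. The same holds for any number of players who form two populations, if each payoff is symmetric in the opponents from each population. For three players, there is a deterministic $C^\infty$ game with no Nash equilibrium, even with private or correlated randomization. More generally, we determine exactly which symmetries between opponents guarantee existence. For deterministic real analytic payoffs, a pure Nash equilibrium exists for every $N$.
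\end{abstract}

\maketitle

\section{Introduction}
Let $N$ players each stop once on a filtered probability space, and let player $i$ maximize $u^i=\E[U^i(x_1,\dots,x_N)]$, where $x_j$ is the time at which player $j$ stops. The game lasts until everybody has stopped, and a player may revise her stopping time each time she sees somebody else stop. Zhou studied this game in \cite{Z1} for $N=2$ and in \cite{Z2} for general $N$. For countable $\Omega$ and payoffs with a deterministic modulus of continuity, those papers obtain a pure $\eps$-Nash equilibrium for every $\eps>0$. We ask whether the $\eps$ is needed.

One reason for it is known. In \cite{Z1,Z2} a reaction must come strictly after the stop that causes it, so a player who wants to follow as closely as possible has no best strategy (see \cite[Section 4]{BZ}). We remove this obstacle by allowing immediate reactions, as is done in \cite{SS,BZ,AY}. A second obstacle remains. If a player is due to stop alone at time $\mu$ and fails to do so, there is no first instant after $\mu$ at which the others can punish her. In \cite{Z1} the punishment starts at $\mu+\delta$, and what she gains in the meantime is absorbed into $\eps$.

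We show that whether this obstacle can be overcome depends on which opponents each player tells apart. Call a cycle of at least three players a \emph{ring} if each member's payoff may distinguish her predecessor from every other opponent in the cycle. If there is no ring, then all pathwise continuous payoffs with an integrable envelope admit an exact pure Nash equilibrium (Theorem~\ref{t1}). This covers two-player games, and games with two populations of players, such as incumbents and entrants. If there is a ring, then some deterministic $C^\infty$ payoffs admit no equilibrium, whatever randomization or correlation is available (Theorem~\ref{t2}). Such payoffs cannot be real analytic (Theorem~\ref{t3}).

We begin with the zero-sum games in which one player faces all the others, and construct exactly optimal punishments. We then build an equilibrium path on which a player stops alone only when a delayed punishment suffices to deter her from waiting. Where this construction would break down, the absence of rings provides two players who can stop together, each serving as the other's punishment. Supporting a path by zero-sum threats is the method of \cite{Z1,Z2}, and in games of perfect information it goes back to Mertens and Neyman (see \cite{M}). As in those works, the equilibria need not be subgame perfect.

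For games that end at the last stop, exact optimal strategies in the two-player zero-sum case are discussed in \cite[Section 4]{BZ}, and exact two-player equilibria in discrete time are obtained in \cite{Z3}. For Dynkin games, which end at the first stop, the closest results are those of Hamad\`ene and Zhang \cite{HZ} and Hamad\`ene and Hassani \cite{HH}. They obtain exact pure equilibria when the payoff processes are ordered, satisfy a further condition on where they touch, and do not depend on which opponent stops. We borrow their device of solving optimal stopping problems with successively shorter horizons, but we impose no inequalities on the payoffs. The three-player game of Laraki, Solan and Vieille \cite{LSV} has no $\eps$-equilibrium for small $\eps$, but its payoffs are discontinuous at ties. The cyclic pattern of our smooth example is in the spirit of \cite{FTV}. Finally, a conditionally atomless filtration yields $\eps$-equilibria of multi-player Dynkin games in discrete time \cite{SST}, whereas no filtration yields an exact equilibrium in our example.

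Section 2 contains the model and the statements, and Section 3 treats the zero-sum games. Sections 4, 5 and 6 prove the three theorems in turn.

\section{The setup and the main results}
Let $(\Omega,\cF,(\cF_t)_{t\in[0,1]},\PP)$ satisfy the usual conditions, with $\cF=\cF_1$. The time set $[0,\infty]$ of \cite{Z1} reduces to $[0,1]$ by a deterministic time change. For stopping times $\sigma\le\eta$, let $\cT_{\sigma,\eta}$ be the set of stopping times with values in $[\sigma,\eta]$. Write $\cT_\sigma:=\cT_{\sigma,1}$ and $\E_\sigma:=\E[\,\cdot\,|\cF_\sigma]$. The set of players is $I:=\{1,\dots,N\}$.

A \emph{history} is a sequence $h=((C_1,s_1),\dots,(C_l,s_l))$, $l\ge0$, where $C_1,\dots,C_l$ are disjoint nonempty subsets of $I$ and $0\le s_1\le\dots\le s_l\le1$. It records that the players in $C_a$ stopped at time $s_a$. Let $S(h):=\bigcup_aC_a$, and let $A(h):=I\setminus S(h)$ be the set of \emph{active} players. Let $x(h)\in[0,1]^{S(h)}$ be the vector of recorded times, and let $s(h):=s_l$, with $s(h):=0$ if $l=0$. We write $h\oplus(C,t)$ for $h$ followed by the entry $(C,t)$. The set $\cH$ of histories is a finite disjoint union of compact subsets of Euclidean spaces.

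\begin{definition}\label{d1}
A stopping strategy is a map $\rho:\cH\times\Omega\to[0,1]$ such that $\rho(h,\cdot)\ge s(h)$ and $\{\rho<t\}\in\cB(\cH)\otimes\cF_t$ for all $t\in[0,1]$. The set of stopping strategies is $\kT$.
\end{definition}

We say that the player \emph{announces} $\rho(h)$ at $h$. She will stop at that time unless somebody else stops earlier. Only stops are observed, not announcements. A \emph{random history} is a map $H:\Omega\to\cH$ such that $s(H)$ is a stopping time and $H$ is $\cF_{s(H)}$-measurable. In that case $\rho(H)\in\cT_{s(H)}$, because $\{\rho(H)<t\}$ is contained in $\{s(H)<t\}$, where $H$ is $\cF_t$-measurable.

A profile $(\rho^1,\dots,\rho^N)\in\kT^N$ generates random histories $H_0,\dots,H_N$. The history $H_0$ is empty. If $A(H_l)=\emptyset$, then $H_{l+1}:=H_l$. Otherwise $H_{l+1}:=H_l\oplus(C,t)$, where $t:=\min_{j\in A(H_l)}\rho^j(H_l)$ and $C$ is the set of active players attaining the minimum. Player $i$ maximizes
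\begin{equation}\label{game}
u^i(\rho^1,\dots,\rho^N):=\E\left[U^i(x(H_N))\right].
\end{equation}

\begin{assumption}\label{a1}
Each $U^i:[0,1]^N\times\Omega\to\R$ is continuous in $x$ and $\cF$-measurable in $\omega$, and $\E[\sup_x|U^i(x)|]<\infty$.
\end{assumption}

\begin{definition}
A profile $(\rho^1,\dots,\rho^N)\in\kT^N$ is a Nash equilibrium for \eqref{game} if $u^i(\rho,\rho^{-i})\le u^i(\rho^i,\rho^{-i})$ for all $i\in I$ and $\rho\in\kT$.
\end{definition}

We now describe which opponents a player tells apart.

\begin{definition}
A symmetry pattern is a family $(\sim_i)_{i\in I}$, where $\sim_i$ is an equivalence relation on $I\setminus\{i\}$. The payoffs respect the pattern if $U^i$ is invariant under the exchange of $x_j$ and $x_{j'}$ whenever $j\sim_ij'$. A ring is a sequence of $k\ge3$ distinct players $i_1,\dots,i_k$ such that, with $i_0:=i_k$,
$$j\not\sim_{i_a}i_{a-1}\qquad\text{for all }a=1,\dots,k\text{ and all }j\in\{i_1,\dots,i_k\}\setminus\{i_{a-1},i_a\}.$$
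\end{definition}

A pattern imposes no relation between the payoffs of different players. The next two theorems show that it guarantees an equilibrium if and only if it has no ring.

\begin{theorem}\label{t1}
If the payoffs satisfy Assumption~\ref{a1} and respect a symmetry pattern with no ring, then \eqref{game} has a Nash equilibrium.
\end{theorem}

\begin{theorem}\label{t2}
If a symmetry pattern has a ring, then there are deterministic payoffs $U^i\in C^\infty([0,1]^N)$ respecting it for which \eqref{game} has no Nash equilibrium on any filtered probability space. This remains true if in Definition~\ref{d1} each player $i$ uses an arbitrary filtration $(\cF^i_t)$ of her own.
\end{theorem}

The last sentence covers mixed strategies, public randomization, and correlated private signals that arrive over time.

\begin{theorem}\label{t3}
If each $U^i$ is deterministic and real analytic in a neighborhood of $[0,1]^N$, then \eqref{game} has a Nash equilibrium, for every $N$.
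\end{theorem}

\begin{corollary}\label{c1}
Under Assumption~\ref{a1}, a Nash equilibrium exists in each of the following cases:
\begin{itemize}
\item[(i)] $N=2$;
\item[(ii)] $N=3$, and one player's payoff is symmetric in her two opponents;
\item[(iii)] $I=I_1\cup I_2$, and each $U^i$ is symmetric in $(x_j)_{j\in I_1\setminus\{i\}}$ and in $(x_j)_{j\in I_2\setminus\{i\}}$.
\end{itemize}
Existence can fail for $N=3$, and with three populations in place of two in (iii).
\end{corollary}
\begin{proof}
There is clearly no ring in (i) and (ii). In (iii), a ring would contain two members $j,j'$ of one population. The successor of $j$ distinguishes $j$ from her other opponents in the ring, so she must be $j'$. Likewise $j$ is the successor of $j'$, which contradicts $k\ge3$. With three populations, one player from each gives a ring.
\end{proof}

\begin{remark}
For $N=2$ a strategy amounts to a pair $(\rho_0,\rho_1)$ as in \cite{Z1}, with $\rho_1(t)\ge t$ in place of $\rho_1(t)>t$. For countable $\Omega$ the measurability requirements agree. Take an equilibrium from Corollary~\ref{c1}, and replace each player's $\rho_1(t)$ by $\rho_1(t)\vee((t+\delta)\wedge1)$. Against any strategy, this moves the outcome by at most $\delta$. For small $\delta$ we get an $\eps$-Nash equilibrium with strict reactions. Thus the main theorem of \cite{Z1} holds under Assumption~\ref{a1} for arbitrary $\Omega$.

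With strict reactions one cannot take $\eps=0$, as the example $U^1=-U^2=|x_1-x_2|$ from \cite[Section 4]{BZ} shows. Player 2 can make $u^1$ arbitrarily small, while player 1 can make it positive against any given strategy.
\end{remark}

\section{Zero-sum case}
In Sections 3 and 4 we assume that $|U^i|\le1$. This is no loss of generality: put $\Gamma:=1+\max_i\sup_x|U^i(x)|$, and replace $U^i$ by $U^i/\Gamma$ and $d\PP$ by $\Gamma\,d\PP/\E[\Gamma]$. For rational $\delta>0$, let
$$r(\delta):=\max_i\sup_{\|x-y\|_\infty\le\delta}|U^i(x)-U^i(y)|,\qquad M^\delta_t:=\E_t[r(\delta)],$$
where $M^\delta$ is taken right continuous. By Doob's inequality and monotonicity in $\delta$,
\begin{equation}\label{doob}
\sup_tM^\delta_t\to0\quad\text{a.s. as }\delta\searrow0.
\end{equation}
We use the following classical result on Dynkin games.

\begin{theorem}[Lepeltier and Maingueneau \cite{LM}]\label{lm}
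Let $X\le Y$ be bounded, adapted, right continuous processes with $X_1=Y_1$, and let $R(\rho,\tau):=X_\rho1_{\{\rho\le\tau\}}+Y_\tau1_{\{\rho>\tau\}}$. There is an adapted right continuous process $V=D(X,Y)$ with $X\le V\le Y$ such that, for every stopping time $\sigma$,
$$V_\sigma=\esssup_{\rho\in\cT_\sigma}\essinf_{\tau\in\cT_\sigma}\E_\sigma[R(\rho,\tau)]=\essinf_{\tau\in\cT_\sigma}\esssup_{\rho\in\cT_\sigma}\E_\sigma[R(\rho,\tau)].$$
For $\eps>0$, $V$ is a submartingale from $\sigma$ to $\inf\{t\ge\sigma:V_t\le X_t+\eps\}$, and a supermartingale from $\sigma$ to $\inf\{t\ge\sigma:V_t\ge Y_t-\eps\}$.
\end{theorem}

Fix $i\in I$, and let the other players jointly minimize $u^i$. For $S\subset I$ and $x\in[0,1]^S$, we define the value $W^S(x)$ of this game when the times of the players in $S$ are frozen at $x$. Following \cite[Proposition 3.7]{Z2}, put
\begin{equation}\label{rec}
W^I_t(x):=\E_t[U^i(x)],\qquad W^S(x):=D\left(X^S(x),Y^S(x)\right)\quad\text{for }S\ne I,
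\end{equation}
where
$$X^S_t(x):=W^{S\cup\{i\}}_t(x,t),\qquad Y^S_t(x):=\min_{j\notin S\cup\{i\}}W^{S\cup\{j\}}_t(x,t).$$
If $i\in S$, we put instead $X^S_t:=-2$ for $t<1$. If $S\cup\{i\}=I$, we put instead $Y^S_t:=2$ for $t<1$. At $t=1$ these substitutes equal $U^i(x,1,\dots,1)$.

\begin{lemma}\label{l1}
The recursion \eqref{rec} is well defined. There are adapted versions for which the following hold outside a single null set, for all values of the arguments. The path $W^S(x)$ is right continuous and bounded by $1$, it ends at $U^i(x,1,\dots,1)$, and it lies between $X^S(x)$ and $Y^S(x)$ if $S\neq I$. Moreover,
\begin{equation}\label{mod}
|W^S_t(x)-W^S_t(y)|\le M^\delta_t\quad\text{whenever }\|x-y\|_\infty\le\delta.
\end{equation}
\end{lemma}
\begin{proof}
We use downward induction on $|S|$. For $S=I$ and fixed $x,y,\delta$, the assertions hold a.s. for the right continuous martingales.

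Let $S\ne I$. By the induction hypothesis and \eqref{doob}, the obstacles $X^S(x)$ and $Y^S(x)$ are adapted and right continuous, agree at time $1$, and satisfy \eqref{mod}. They are ordered, because for distinct $i,j\notin S$,
$$W^{S\cup\{i\}}_t(x,t)\le W^{S\cup\{i,j\}}_t(x,t,t)\le W^{S\cup\{j\}}_t(x,t).$$
So Theorem~\ref{lm} applies. The choices $\rho=1$ and $\tau=1$ give $|W^S(x)|\le1$. If $\|x-y\|_\infty\le\delta$, the two rewards $R(\rho,\tau)$ differ by at most $M^\delta_{\rho\wedge\tau}$. Optional sampling then gives \eqref{mod} a.s. for fixed $x,y,\delta$.

In both cases, the assertions hold outside one null set for all rational $x,y,\delta$. By \eqref{doob}, the map $x\mapsto W^S(x)$ on the rational points is uniformly continuous for the supremum norm on paths. Its continuous extension is the required version.
\end{proof}

We discard the null set. For a history $h$ and $C\subset A(h)$, define
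$$V^{i,C}_t(h):=W^{S(h)\cup C}_t(x(h),t,\dots,t),\qquad V^i:=V^{i,\emptyset},\qquad V^{i,j}:=V^{i,\{j\}}.$$
Thus $V^{i,C}_t(h)=V^i_t(h\oplus(C,t))$ for $C\neq\emptyset$ and $t\ge s(h)$, and $V^{i,C}_1=V^i_1$. By Lemma~\ref{l1},
\begin{equation}\label{mono}
V^{i,C\cup\{i\}}\le V^{i,C}\ \text{ if }i\in A(h),\qquad V^{i,C}\le V^{i,C\cup\{j\}}\ \text{ if }j\in A(h)\setminus\{i\}.
\end{equation}
The recursion \eqref{rec} commutes with relabeling the opponents of $i$. Hence, for payoffs that respect a symmetry pattern,
\begin{equation}\label{sym}
V^{i,j}(h)=V^{i,j'}(h)\quad\text{if }j,j'\in A(h)\text{ and }j\sim_ij'.
\end{equation}
Write $X^i(h)$ and $Y^i(h)$ for the obstacles of $V^i(h)$.

Our statements about a random history $H$ can be proved separately on each of the events $\{A(H)=A\}\in\cF_{s(H)}$. We therefore treat $A(H)$ as deterministic. We omit the argument $H$ when it is clear.

\begin{lemma}\label{l2}
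Let $H$ be a random history, $\sigma\in\cT_{s(H)}$ and $\nu\in\cT_\sigma$. If $A(H)=\emptyset$, then $V^i_\sigma=\E_\sigma[U^i(x(H))]$. Otherwise the following hold, where $Z$ stands for $V^i$ or for any $V^{i,j}$ with $j\in A(H)$.
\begin{itemize}
\item[(a)] Let $\eps>0$. If $V^i\ge X^i+\eps$ on $[\sigma,\nu)$, then $V^i_\sigma\le\E_\sigma[V^i_\nu]$. If $V^i\le Y^i-\eps$ on $[\sigma,\nu)$, then $V^i_\sigma\ge\E_\sigma[V^i_\nu]$.
\item[(b)] If $\nu\le\sigma+\delta$, then $|Z_\sigma-\E_\sigma[Z_\nu]|\le NM^\delta_\sigma$.
\item[(c)] If $\nu_n\in\cT_\sigma$ and $\nu_n\nearrow\nu$, then $\E\left|Z_{\nu_n}-\E_{\nu_n}[Z_\nu]\right|\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $S:=S(H)$. Take $\cF_\sigma$-measurable $\xi_n\to x(H)$, each with finitely many values. By \eqref{doob} and \eqref{mod}, $W^S(\xi_n)$ and its obstacles converge uniformly in time. The first assertion follows by bounded convergence.

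(a) Let $\nu_n:=\nu\wedge\inf\{t\ge\sigma:W^S_t(\xi_n)\le X^S_t(\xi_n)+\eps/2\}$. Applying Theorem~\ref{lm} on each event $\{\xi_n=x\}$, we get $W^S_\sigma(\xi_n)\le\E_\sigma[W^S_{\nu_n}(\xi_n)]$. Almost surely $\nu_n=\nu$ for large $n$, and the first inequality follows. The second is symmetric.

(b) We prove the bound with $a:=|A(H)|$ in place of $N$, by induction on $a$. For $a=0$, $V^i$ is a martingale after $s(H)$. Let $a\ge1$, $j\in A(H)$ and $H':=H\oplus(\{j\},\sigma)$. Then
$$V^{i,j}_\sigma(H)=V^i_\sigma(H')\quad\text{and}\quad|V^{i,j}_\nu(H)-V^i_\nu(H')|\le M^\delta_\nu.$$
The induction hypothesis for $H'$ gives the bound for $Z=V^{i,j}$.

Next let $0<\eps<1$ and $\tau:=\nu\wedge\inf\{t\ge\sigma:V^i_t\ge Y^i_t-\eps\}$. On $\{\tau<\nu\}$ there is an active $j\ne i$ such that
$$V^i_\tau\ge V^{i,j}_\tau-\eps\ge\E_\tau[V^{i,j}_\nu]-aM^\delta_\tau-\eps\ge\E_\tau[V^i_\nu]-aM^\delta_\tau-\eps.$$
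The inequality between the outer terms is trivial on $\{\tau=\nu\}$. By (a),
$$V^i_\sigma\ge\E_\sigma[V^i_\tau]\ge\E_\sigma[V^i_\nu]-aM^\delta_\sigma-\eps.$$
Let $\eps\searrow0$. The opposite bound follows in the same way from the lower obstacle.

(c) Apply (b) to $\nu_n$ and $\nu\wedge(\nu_n+\delta)$. The expectation in (c) is at most $N\E[r(\delta)]+2\PP(\nu>\nu_n+\delta)$. Let $n\to\infty$ and then $\delta\searrow0$.
\end{proof}

We now define a punishment of player $i$ that starts at a given time $s$. For $A(h)\ne\emptyset$ and $s\ge s(h)$, let
$$\theta_n(h,s):=\inf\{t\ge s:Y^i_t(h)-V^i_t(h)<1/n\},\qquad\theta^i(h,s):=\lim_n\theta_n(h,s).$$
The sequence is non-decreasing and bounded by $1$. Put $p^{i,j}(h,s):=\theta^i(h,s)$ if $j$ is the smallest element of $A(h)\setminus\{i\}$ that minimizes $V^{i,j}_{\theta^i(h,s)}(h)$. Put $p^{i,j}(h,s):=1$ in all other cases. With $q$ ranging over the rationals,
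$$\{\theta_n<t\}=\bigcup_{q<t}\{s\le q,\ Y^i_q-V^i_q<1/n\},\qquad\{\theta^i<t\}=\bigcup_{q<t}\bigcap_n\{\theta_n<q\}.$$
The fields $V^{i,C}$ are adapted, continuous in $h$ and right continuous in time. It follows that $\{p^{i,j}<t\}\in\cB(\cH\times[0,1])\otimes\cF_t$. In particular, $p^{i,j}(h):=p^{i,j}(h,s(h))$ is a stopping strategy.

\begin{lemma}\label{l3}
Let $H$ be a random history with $A(H)\ne\emptyset$, and let $\lambda,\nu\in\cT_{s(H)}$, with $\nu=1$ if $i\notin A(H)$. Let $H'$ be the next history when $i$ announces $\nu$ and each active $j\ne i$ announces $p^{i,j}(H,\lambda)$. Then $s(H')\ge\nu\wedge\lambda$ and
$$\E_{\nu\wedge\lambda}\left[V^i_{s(H')}(H')\right]\le V^i_{\nu\wedge\lambda}(H).$$
\end{lemma}
\begin{proof}
Write $\theta_n:=\theta_n(H,\lambda)$ and $\theta:=\theta^i(H,\lambda)$. If $A(H)=\{i\}$, then $\theta=1$. Otherwise, by Lemma~\ref{l2}(c) and right continuity,
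$$\E[Y^i_\theta-V^i_\theta]\le\E\Big[\min_{j\in A(H)\setminus\{i\}}\E_{\theta_n}[V^{i,j}_\theta-V^i_\theta]\Big]\le\E[Y^i_{\theta_n}-V^i_{\theta_n}]+o(1)\le\frac1n+o(1).$$
So $Y^i_\theta=V^i_\theta$ in either case.

The new entry is $(C,\nu\wedge\theta)$ for some $C$. We claim that $V^{i,C}_{\nu\wedge\theta}\le V^i_{\nu\wedge\theta}$. This is an equality if $\nu\wedge\theta=1$. If $\nu<\theta$, then $C=\{i\}$ and \eqref{mono} applies. In the remaining case $C$ is $\{j\}$ or $\{i,j\}$, where $V^{i,j}_\theta=Y^i_\theta=V^i_\theta$, and \eqref{mono} applies again.

Finally, $V^i\le Y^i-1/n$ on $[\nu\wedge\lambda,\nu\wedge\theta_n)$. Parts (a) and (c) of Lemma~\ref{l2} give $\E_{\nu\wedge\lambda}[V^i_{\nu\wedge\theta}]\le V^i_{\nu\wedge\lambda}$.
\end{proof}

\begin{proposition}\label{p1}
Suppose that from a random history $H$ onward, each $j\ne i$ uses $p^{i,j}$ and player $i$ uses any stopping strategy. Then the final vector of times $x$ satisfies $\E_{s(H)}[U^i(x)]\le V^i_{s(H)}(H)$.
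\end{proposition}
\begin{proof}
At each of the at most $N$ remaining steps, apply Lemma~\ref{l3} with $\lambda$ equal to the current time. At the end use the first assertion of Lemma~\ref{l2}.
\end{proof}

\section{Proof of Theorem~\ref{t1}}
Until the end of Proposition~\ref{p2}, we fix a random history $H$ with $A:=A(H)\ne\emptyset$, and $\sigma$ denotes an element of $\cT_{s(H)}$. Our aim is to choose the next entry of the equilibrium path.

\begin{lemma}\label{l4}
For $i\in A$ and $\eta\in\cT_\sigma$, there is $\mu\in\cT_{\sigma,\eta}$ such that
\begin{itemize}
\item[(a)] $V^i_\rho\le\E_\rho[V^i_\mu]$ for all $\rho\in\cT_{\sigma,\mu}$;
\item[(b)] $\E_\mu[V^i_\rho]\le V^i_\mu$ for all $\rho\in\cT_{\mu,\eta}$;
\item[(c)] $V^i_\mu=V^{i,i}_\mu$ on $\{\mu<\eta\}$.
\end{itemize}
\end{lemma}
\begin{proof}
On $\cT_{\sigma,\eta}$, let $f(\rho):=\sup_{\tau\in\cT_{\sigma,\eta}}\E[V^i_\tau]-\E[V^i_\rho]\ge0$. By right continuity and Lemma~\ref{l2}(c), $f$ is continuous along monotone sequences. Also
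$$f(\rho\vee\rho')=f(\rho)+f(\rho')-f(\rho\wedge\rho')\le f(\rho)+f(\rho').$$
So $f(\rho_n)\le2^{-n}$ implies $f(\limsup_n\rho_n)=0$. The zeros of $f$ are closed under maxima and increasing limits, so there is a zero $\mu$ with the largest mean.

If (a) or (b) failed on an event of positive probability, then replacing $\mu$ by $\rho$ on that event would make $f$ negative. For $\eps>0$, let $\mu':=\eta\wedge\inf\{t\ge\mu:V^i_t\le V^{i,i}_t+\eps\}$. By Lemma~\ref{l2}(a), $f(\mu')=0$, and hence $\mu'=\mu$. By right continuity, $V^i_\mu\le V^{i,i}_\mu+\eps$ on $\{\mu<\eta\}$. This proves (c).
\end{proof}

\begin{definition}
A plan from $\sigma$ is a triple $(\mu,C,\lambda)$, where $\mu\in\cT_\sigma$, $\lambda\in\cT_\mu$, and $C$ is an $\cF_\mu$-measurable random subset of $A$ that is empty on $\{\mu=1\}$, such that for every $i\in A$:
\begin{itemize}
\item[(P1)] $V^i_\rho\le\E_\rho[V^{i,C}_\mu]$ for all $\rho\in\cT_{\sigma,\mu}$;
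\item[(P2)] $V^{i,C}_\mu=V^{i,C\setminus\{i\}}_\mu$ on $\{i\in C\}$;
\item[(P3)] on $\{C=\{i\}\}$, we have $\lambda>\mu$ and $\E_\mu[V^i_\rho]\le V^i_\mu$ for all $\rho\in\cT_{\mu,\lambda}$.
\end{itemize}
The plan is complete if $C\ne\emptyset$ on $\{\mu<1\}$.
\end{definition}

In a plan, the players in $C$ stop at $\mu$. Condition (P1) deters early stopping, and (P2) deters a player from leaving a group of stoppers. By (P3), a lone stopper is deterred from waiting by a punishment that starts at the strictly later time $\lambda$. The next lemma is the only place where the absence of rings is used.

\begin{lemma}\label{l5}
If $\PP(\sigma<1)>0$, there is a plan from $\sigma$ with $\PP(\mu>\sigma\text{ or }C\ne\emptyset)>0$.
\end{lemma}
\begin{proof}
Let $K:=\{i\in A:V^{i,i}_\sigma=V^i_\sigma\}$. For distinct $i,j\in K$, draw an arrow $j\to i$ if $V^{i,j}_\sigma=V^i_\sigma$. Choose $B\in\cF_\sigma$ of positive probability, contained in $\{\sigma<1\}$, on which this directed graph is constant. Off $B$, the plan will be $(\sigma,\emptyset,\sigma)$. There are two cases.

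\textbf{Case 1}: \emph{the graph has a directed cycle.} Take a shortest one, $i_1\to\dots\to i_k\to i_1$, and suppose that $k\ge3$. It is not a ring, so $j\sim_{i_a}i_{a-1}$ for some $a$ and some member $j\notin\{i_{a-1},i_a\}$. By \eqref{sym} we have $j\to i_a$, which gives a shorter cycle. Hence $k=2$.

On $B$, let $C:=\{i_1,i_2\}$ and $\mu:=\lambda:=\sigma$. Writing $C=\{i,j\}$ in either order, we get from \eqref{mono} that on $B$,
$$V^i_\sigma=V^{i,i}_\sigma\le V^{i,C}_\sigma\le V^{i,j}_\sigma=V^i_\sigma.$$
This gives (P1) and (P2) for the members of $C$. For the other players (P1) follows from \eqref{mono}. Condition (P3) is vacuous.

\textbf{Case 2}: \emph{the graph has no directed cycle.} List $K=\{i_1,\dots,i_k\}$, $k\ge0$, so that every arrow goes from a smaller index to a larger one. By \eqref{doob}, after shrinking $B$ we can choose $\eps>0$ and a rational $\delta>0$ such that the inequalities
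\begin{equation}\label{slack}
V^i_t>V^{i,i}_t+\eps\quad(i\in A\setminus K),\qquad V^{i_a,i_b}_t>V^{i_a}_t+NM^\delta_t\quad(a<b)
\end{equation}
hold on $B$ at $t=\sigma$. On $B$, let $\eta$ be the infimum of the times $t\ge\sigma$ at which one of them fails, truncated at $(\sigma+\delta)\wedge1$. Off $B$, let $\eta:=\sigma$. By right continuity, $\eta>\sigma$ on $B$.

Put $\mu_0:=\eta$. For $a=1,\dots,k$, let $\mu_a$ be given by Lemma~\ref{l4} for player $i_a$ and the horizon $\mu_{a-1}$. Let $\mu:=\mu_k$. On $\{\mu=\eta\}$, put $C:=\emptyset$ and $\lambda:=\mu$. On $\{\mu<\eta\}$ there is a unique $b$ with $\mu=\mu_b<\mu_{b-1}$, and we put $C:=\{i_b\}$ and $\lambda:=\mu_{b-1}$. These events belong to $\cF_\mu$. On $B$ we have $\mu>\sigma$ or $C\ne\emptyset$.

Conditions (P2) and (P3) follow from parts (c) and (b) of Lemma~\ref{l4}. By (P2) and \eqref{mono}, $V^{i,C}_\mu\ge V^i_\mu$ for all $i\in A$. So for $i\notin K$, (P1) follows from \eqref{slack} and Lemma~\ref{l2}(a).

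Let $i=i_a$. By Lemma~\ref{l4}(a), it suffices to show that $\E_\mu[V^i_{\mu_a}]\le V^{i,C}_\mu$. This is clear on $\{\mu=\mu_a\}$. On $\{\mu<\mu_a\}$ we have $\mu<\eta$ and $C=\{i_b\}$ with $b>a$. There Lemma~\ref{l2}(b) and \eqref{slack} give
$$\E_\mu[V^i_{\mu_a}]\le V^i_\mu+NM^\delta_\mu<V^{i,C}_\mu.$$
This proves (P1).
\end{proof}

The stretches given by Lemma~\ref{l5} may accumulate before anybody stops. We pass through such times by the maximality argument of Brezis and Browder \cite{BB}.

\begin{proposition}\label{p2}
There is a complete plan from $\sigma$.
\end{proposition}
\begin{proof}
For plans from $\sigma$, say that $\pi'=(\mu',C',\lambda')$ \emph{extends} $\pi=(\mu,C,\lambda)$ if $\mu'\ge\mu$, and $\pi'=\pi$ on $\{C\ne\emptyset\}$. This relation is transitive, and $\Phi(\pi):=\E[\mu]+\PP(C\ne\emptyset)$ does not decrease under it. Start from $\pi_0:=(\sigma,\emptyset,\sigma)$. Given $\pi_n=(\mu_n,C_n,\lambda_n)$, choose an extension $\pi_{n+1}$ with
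\begin{equation}\label{greedy}
\Phi(\pi_{n+1})\ge\sup\{\Phi(\pi'):\pi'\text{ extends }\pi_n\}-2^{-n}.
\end{equation}
Let $\mu:=\lim_n\mu_n$. Let $\pi=(\mu,C,\lambda)$ equal $\pi_n$ on $\{C_n\ne\emptyset\}$, and equal $(\mu,\emptyset,\mu)$ where every $C_n$ is empty.

We check that $\pi$ is a plan. It inherits (P2) and (P3). The variable $\Delta:=V^{i,C}_\mu-V^i_\mu$ vanishes on $\{C=\emptyset\}$, and it is non-negative by (P1) for $\pi_n$ with $\rho=\mu_n$. Hence $V^{i,C_n}_{\mu_n}\le V^i_{\mu_n}+\Delta$. Let $\rho\in\cT_{\sigma,\mu}$. On $\{\rho=\mu\}$, (P1) holds because $\Delta\ge0$. On $\{\rho\le\mu_l\}$, for $n\ge l$,
$$V^i_\rho\le\E_\rho[V^i_{\mu_n}+\Delta].$$
By Lemma~\ref{l2}(c), the right side converges in $L^1$ on this event to $\E_\rho[V^i_\mu+\Delta]=\E_\rho[V^{i,C}_\mu]$. These events cover $\Omega$, so (P1) holds.

The plan $\pi$ extends every $\pi_n$. By \eqref{greedy}, no extension of $\pi$ has a larger value of $\Phi$. Suppose that $B:=\{C=\emptyset,\ \mu<1\}$ has positive probability. Let $\sigma':=\mu$ on $B$ and $\sigma':=1$ off $B$, and let $\pi'$ be a plan from $\sigma'$ given by Lemma~\ref{l5}. Define $\pi''$ to be $\pi'$ on $B$ and $\pi$ off $B$.

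The triple $\pi''=(\mu'',C'',\lambda'')$ satisfies (P2) and (P3). By (P1) for $\pi'$, we have $\E_\mu[V^{i,C''}_{\mu''}]\ge V^{i,C}_\mu$. So (P1) for $\pi''$ follows on $\{\rho\le\mu\}$ from (P1) for $\pi$. On $\{\rho>\mu\}\subset B$ it follows from (P1) for $\pi'$. Thus $\pi''$ is a plan that extends $\pi$. The event $\{\mu'>\sigma'\text{ or }C'\ne\emptyset\}$ lies in $B$, so $\Phi(\pi'')>\Phi(\pi)$. This contradiction shows that $\pi$ is complete.
\end{proof}

We now define the equilibrium path. Let $H^*_0$ be the empty history. Where $A(H^*_l)\ne\emptyset$, take a complete plan $(\mu_l,C_l,\lambda_l)$ from $s(H^*_l)$ for the history $H^*_l$. Redefine $C_l:=A(H^*_l)$ on $\{\mu_l=1\}$, which affects neither (P1) nor (P2), and put $H^*_{l+1}:=H^*_l\oplus(C_l,\mu_l)$. Where $A(H^*_l)=\emptyset$, put $H^*_{l+1}:=H^*_l$.

On the path, an active player $j$ announces
$$\rho^{*j}(H^*_l):=\begin{cases}\mu_l,&\text{if }j\in C_l,\\ p^{i,j}(H^*_l,\lambda_l),&\text{if }C_l=\{i\}\text{ and }i\ne j,\\ 1,&\text{otherwise.}\end{cases}$$
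A history $h$ off the path begins with $H^*_l\oplus(C',s')$, for a unique $l$ and some $(C',s')\ne(C_l,\mu_l)$. We \emph{blame} the smallest element $i$ of
$$C'\ \text{ if }s'<\mu_l,\qquad C'\triangle C_l\ \text{ if }s'=\mu_l,\qquad C_l\ \text{ if }s'>\mu_l,$$
and put $\rho^{*j}(h):=p^{i,j}(h)$ for $j\ne i$. All unspecified values are $1$.

The announcements on the path are stopping times. On $\{s(h)<t\}$, whether $h$ is on the path and who is blamed are determined by $h$ and the entries of $H^*_N$ with times less than $t$. Hence $\rho^{*j}\in\kT$.

\begin{proposition}\label{p3}
The profile $(\rho^{*1},\dots,\rho^{*N})$ is a Nash equilibrium for \eqref{game}. This proves Theorem~\ref{t1}.
\end{proposition}
\begin{proof}
The profile generates $H^*_0,\dots,H^*_N$, because $p^{i,j}(H^*_l,\lambda_l)\ge\lambda_l>\mu_l$ in the second line of the definition. Fix $i$ and let $\Pi^*:=U^i(x(H^*_N))$. We claim that
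\begin{equation}\label{ir}
\E_{s(H^*_l)}[\Pi^*]\ge V^i_{s(H^*_l)}(H^*_l),\qquad l=0,\dots,N.
\end{equation}
Equality holds when nobody is active. If $i$ is active at $H^*_l$, the step from $l+1$ to $l$ is (P1) with $\rho=s(H^*_l)$. If $i$ has already stopped, then $V^i\ge X^i+1$ before time $1$, and the step follows from Lemma~\ref{l2}(a) and \eqref{mono}.

Let player $i$ deviate to $\rho\in\kT$. Let $H_0,\dots,H_N$ be the new histories, and let $\Pi:=U^i(x(H_N))$. Then $\Pi=\Pi^*$ outside the disjoint events
$$E_l:=\{H_l=H^*_l,\ H_{l+1}\ne H^*_{l+1}\},\qquad l=0,\dots,N-1.$$
Fix $l$. Write $(\mu,C,\lambda):=(\mu_l,C_l,\lambda_l)$ and $\nu:=\rho(H^*_l)$, and evaluate the value processes at $H^*_l$. By \eqref{ir} for $l+1$, we have $V^{i,C}_\mu\le\E_\mu[\Pi^*]$.

The event $\{H_l=H^*_l,\ i\in A(H^*_l)\}$ belongs to $\cF_{s(H^*_l)}$, and $E_l$ is the union of its intersections with the four events below. The first intersection is in $\cF_\nu$, and the others are in $\cF_\mu$. In each case $i$ is blamed, so Proposition~\ref{p1} applies from $H_{l+1}$ onward.

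\textbf{Case 1}: $\{\nu<\mu\}$. The next entry is $(\{i\},\nu)$. By \eqref{mono} and (P1),
$$\E_\nu[\Pi]\le V^{i,i}_\nu\le V^i_\nu\le\E_\nu[V^{i,C}_\mu]\le\E_\nu[\Pi^*].$$

\textbf{Case 2}: $\{\nu=\mu,\ i\notin C\}$. The next entry is $(C\cup\{i\},\mu)$. By \eqref{mono},
$$\E_\mu[\Pi]\le V^{i,C\cup\{i\}}_\mu\le V^{i,C}_\mu\le\E_\mu[\Pi^*].$$

\textbf{Case 3}: $\{\nu>\mu,\ i\in C,\ |C|\ge2\}$. The next entry is $(C\setminus\{i\},\mu)$. By (P2),
$$\E_\mu[\Pi]\le V^{i,C\setminus\{i\}}_\mu=V^{i,C}_\mu\le\E_\mu[\Pi^*].$$

\textbf{Case 4}: $\{\nu>\mu,\ C=\{i\}\}$. Here $\mu<1$, and the next entry comes no earlier than $\nu\wedge\lambda>\mu$. By Lemma~\ref{l3}, (P3) and (P2),
$$\E_\mu[\Pi]\le\E_\mu\left[V^i_{s(H_{l+1})}(H_{l+1})\right]\le\E_\mu[V^i_{\nu\wedge\lambda}]\le V^i_\mu=V^{i,C}_\mu\le\E_\mu[\Pi^*].$$

Summing over the cases and over $l$, we obtain $\E[\Pi]\le\E[\Pi^*]$.
\end{proof}

\section{Proof of Theorem~\ref{t2}}
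Label the ring $1,\dots,k$, and read the labels of its members modulo $k$. For a member $i$, let $P_i$ be the $\sim_i$-class of $i-1$, and let $Q_i:=I\setminus(P_i\cup\{i\})$. Every member other than $i-1$ and $i$ belongs to $Q_i$.

Let $\varphi(z):=ze^{-1/z}$ for $z>0$, and $\varphi(z):=0$ for $z\le0$. This function is smooth, convex and non-decreasing, and $\varphi\le e^{-1}$ on $[0,1]$. For $n\ge0$, let
$$t_n:=2^{-n},\qquad\beta_n(t):=\varphi(t-t_{n+1})\,\varphi(t_n-t).$$
For $i=1,\dots,k$, define $g_i$ by
$$g_i(0):=0,\qquad g_i':=\sum_{n\not\equiv i}\beta_n-\sum_{n\equiv i}\beta_n,$$
with congruences modulo $k$. All derivatives of $\varphi$ vanish at $0$, so these series converge uniformly with all their derivatives, and $g_i$ is smooth. On $[t_{n+1},t_n]$, the function $g_i$ is strictly decreasing if $n\equiv i$ and strictly increasing otherwise.

On that interval $|g_i'(t)|\le e^{-1}\min\{\varphi(t-t_{n+1}),\varphi(t_n-t)\}$. Therefore
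\begin{equation}\label{g1}
|g_i(s)-g_i(t_n)|\le\varphi(s-t_n)\quad(t_n\le s\le1),\qquad|g_i(1)-g_i(s)|<\varphi(1-s)\quad(0\le s<1).
\end{equation}
Let $a_n:=\int\beta_n>0$. Convexity gives $\varphi(z/2)\le\varphi(z)/2$. Hence $a_{n+1}\le a_n/8$ and $\sum_{l>n}a_l\le a_n/7$. So for $n\not\equiv i$,
\begin{equation}\label{g2}
g_i(t_n)\ge\tfrac67a_n\qquad\text{and}\qquad g_i\ge-\tfrac17a_n\ \text{ on }[0,t_n].
\end{equation}

The payoffs of the members of the ring are
\begin{equation}\label{ex}
U^i(x):=g_i(x_i)-\sum_{j\in P_i}\varphi(x_i-x_j)+N\sum_{j\in Q_i}\varphi(x_i-x_j).
\end{equation}
For $j$ outside the ring, let $U^j(x):=x_j$. These payoffs are smooth and respect the pattern. For $N=3$ they read
$$U^i(x)=g_i(x_i)-\varphi(x_i-x_{i-1})+3\varphi(x_i-x_{i+1}).$$
Thus each player dislikes being later than her predecessor, and likes being later than her successor.

\begin{lemma}\label{l6}
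Let $i$ be a member of the ring, and let $x,y\in[0,1]^N$.
\begin{itemize}
\item[(a)] If $x_i=\min_jx_j$, then $U^i(x)=g_i(x_i)$.
\item[(b)] If $x_{i-1}=\min_jx_j=t_n$ and $x_j=1$ for all $j\in Q_i$, then $U^i(x)\le g_i(t_n)$.
\item[(c)] Suppose that $x_i=s<1=y_i$, that $x_j\wedge s=y_j\wedge s$ for all $j$, and that $y_q=\min_jy_j\le s$ for some $q\in Q_i$. Then $U^i(y)>U^i(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is immediate. In (b), $U^i(x)\le g_i(x_i)-\varphi(x_i-t_n)\le g_i(t_n)$ by \eqref{g1}. In (c), we have $\varphi(s-x_j)=\varphi(s-y_j)$. By convexity, the numbers $d_j:=\varphi(1-y_j)-\varphi(s-y_j)$ satisfy $0\le d_j\le d_q$ and $d_q\ge\varphi(1-s)$. Hence, by \eqref{g1},
$$U^i(y)-U^i(x)\ge(N-|P_i|)\,d_q-|g_i(1)-g_i(s)|>0.$$
\end{proof}

\begin{proposition}
The game with these payoffs has no Nash equilibrium, whatever the players' filtrations are. This proves Theorem~\ref{t2}.
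\end{proposition}
\begin{proof}
Suppose that an equilibrium is given. Let $\tau_j$ be the initial announcement of player $j$, let $(C,m)$ be the first entry of the play, and let $x$ be the final vector of times. Put $\kappa_i:=\min_{j\ne i}\tau_j$. Each deviation below is built from the history and the deviator's own strategy, so it is admissible for her filtration.

For $b\le1$ and a Borel set $E\subset[0,b)$, a member $i$ can \emph{postpone from $E$ to $b$} as follows. She changes her strategy only on $\{\tau_i\in E\}$, where she initially announces $b$. On that event, at a history $h$ whose first entry $(C',s')$ has $s'\ge\tau_i$, she announces $1$ if $C'\cap Q_i\ne\emptyset$, and $s(h)$ otherwise. At other histories she acts as before.

This changes the play only on $\{i\in C,\ m\in E\}$. There her old payoff is $g_i(m)$. By parts (a) and (c) of Lemma~\ref{l6}, her gain $\gamma$ on that event satisfies
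\begin{equation}\label{gain}
\gamma\ge g_i(\kappa_i\wedge b)-g_i(m),\quad\text{with strict inequality if }C\cap Q_i\ne\emptyset.
\end{equation}
Note that $\kappa_i>m$ if $C=\{i\}$, and $\kappa_i=m$ otherwise.

\textbf{Step 1}: \emph{the players outside the ring stop at time $1$ a.s.} Each of them can secure the payoff $1$. Consequently, on $\{i\in C,\ m<1\}$, either $C=\{i\}$, or $C=\{i-1,i\}$, or $C\cap Q_i\ne\emptyset$.

\textbf{Step 2}: \emph{for each member $i$, a.s. on $\{C=\{i-1\}\}$ all players in $Q_i$ stop at time $1$.} By Step 1 it is enough to consider a member $l\in Q_i$. Then $i-1\in Q_l$. Let $l$ deviate by announcing $1$ at every history whose first set of stoppers is $\{i-1\}$. The play changes only on $\{C=\{i-1\},\ x_l<1\}$. On that event the two plays agree before the entry in which $l$ originally stopped. The players who are active at that stage stop no earlier than $x_l$ in either play. So Lemma~\ref{l6}(c) applies with $s=x_l$, and $l$ gains strictly. The event is therefore null.

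\textbf{Step 3}: \emph{a.s. on $\{t_{n+1}\le m<t_n\}$, the set $C$ is $\{n\}$ or $\{n,n+1\}$, modulo $k$.} Let a member $i\not\equiv n$ postpone from $[t_{n+1},t_n)$ to $t_n$. Since $g_i$ is strictly increasing on $[t_{n+1},t_n]$, \eqref{gain} and Step 1 show that her gain is non-negative, and positive unless $C=\{i-1,i\}$. So a.s. on $\{t_{n+1}\le m<t_n\}$,
$$i\in C\text{ and }i\not\equiv n\quad\Longrightarrow\quad C=\{i-1,i\}.$$
If also $i-1\not\equiv n$, the same implication gives $C=\{i-2,i-1\}$. This is impossible for $k\ge3$, and the claim follows.

\textbf{Step 4}: \emph{$m=0$ a.s.} We show by induction that $m\le t_n$ a.s. This is trivial for $n=0$. Assume it for $n$, and let $i\equiv n$. We claim that
\begin{equation}\label{loss}
U^i(x)\le g_i(m)<g_i(t_{n+1})\quad\text{a.s. on }\{m>t_{n+1}\}.
\end{equation}
The second inequality holds because $g_i$ is strictly decreasing on $[t_{n+1},t_n]$. If $i\in C$, the first is Lemma~\ref{l6}(a). If $i\notin C$, then $m=t_n$ by Step 3, and $n\ge1$ because $C=I$ when $m=1$. Step 3 for $n-1$ now gives $C=\{i-1\}$. So Step 2 and Lemma~\ref{l6}(b) yield \eqref{loss}.

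Let $i$ replace her initial announcement by $\tau_i\wedge t_{n+1}$. The play is unchanged on $\{m<t_{n+1}\}$. It is also unchanged on $\{m=t_{n+1}\}$, where $i\in C$ by Step 3. On $\{m>t_{n+1}\}$ she now receives $g_i(t_{n+1})$. By \eqref{loss}, this event is null.

\textbf{Step 5}: \emph{the contradiction.} Let a member $i$ postpone from $\{0\}$ to $t_n$, where $n\not\equiv i$. By \eqref{gain}, her gain is non-negative on $\{C\ne\{i\}\}$, and positive on $\{i\in C,\ C\cap Q_i\ne\emptyset\}$. By \eqref{g2}, the contribution of $\{C=\{i\}\}$ to her expected gain is at least
$$\frac{a_n}{7}\Big(6\,\PP\left(C=\{i\},\ \kappa_i\ge t_n\right)-\PP\left(C=\{i\},\ \kappa_i<t_n\right)\Big).$$
Since $\kappa_i>0$ on $\{C=\{i\}\}$, this is positive for large $n$ unless $\PP(C=\{i\})=0$. Hence $\{C=\{i\}\}$ is null, and then so is $\{i\in C,\ C\cap Q_i\ne\emptyset\}$.

Thus a.s., for every member $i$, $i\in C$ implies $C=\{i-1,i\}$. By Steps 1 and 4, $C$ contains some member $i$. Then $C=\{i-1,i\}=\{i-2,i-1\}$, which contradicts $k\ge3$.
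\end{proof}

\section{Proof of Theorem~\ref{t3}}
We may take $\Omega$ to be a single point. Indeed, a deterministic equilibrium remains an equilibrium on any filtered space, because $\rho(\cdot,\omega)$ is a deterministic stopping strategy for every $\rho\in\kT$ and every $\omega$. We may also assume that $|U^i|\le1$. Sections 3 and 4 use the absence of rings only through Lemma~\ref{l5}, so it is enough to prove that lemma for the present payoffs.

The functions $U^i$ are definable in the real field with restricted analytic functions, and this structure is o-minimal \cite{D1}. In the deterministic case, \eqref{rec} reads
$$W^S_t(x)=\sup_{s\in[t,1]}\ \inf_{s'\in[t,1]}\left(X^S_s(x)1_{\{s\le s'\}}+Y^S_{s'}(x)1_{\{s>s'\}}\right).$$
Suprema and infima of bounded definable families are definable. By induction, each $W^S$ is therefore definable as a function of $(t,x)$.

Fix a history $h$ and a time $\sigma\in[s(h),1)$. By the monotonicity theorem \cite[Chapter 3]{D2}, the domain of a definable function of one variable splits into finitely many points and intervals, on each of which the function is constant or strictly monotone. Each $V^i(h)$ is also continuous on $[s(h),1]$, by Lemma~\ref{l2}(b). So there is $\eta\in(\sigma,1]$ such that each $V^i(h)$, $i\in A(h)$, is either non-decreasing or strictly decreasing on $[\sigma,\eta]$.

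If all of them are non-decreasing, then $(\eta,\emptyset,\eta)$ is a plan from $\sigma$. If some $V^i(h)$ is strictly decreasing, then the time $\mu$ in Lemma~\ref{l4} must be $\sigma$, so $V^i_\sigma=V^{i,i}_\sigma$. Together with \eqref{mono}, this shows that $(\sigma,\{i\},\eta)$ is a plan from $\sigma$. In both cases the conclusion of Lemma~\ref{l5} holds, and Propositions~\ref{p2} and~\ref{p3} give a Nash equilibrium. \qed

\end{document}
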